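# A Short Regret Analysis of Reward-Biased Maximum Likelihood Estimation for Neural Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-biased maximum likelihood estimation (RBMLE) explores by tilting the likelihood toward models that promise high reward. Hung and Hsieh (2022) built two neural bandit algorithms on this principle and gave $\widetilde{\mathcal O}(\widetilde d\sqrt T)$ regret bounds for them. This paper gives a short proof of both bounds. We compare each trained network with one fixed reference point. Training supplies one inequality, concentration supplies the opposite one, and together they determine the index accurately enough to bound the regret. The proof needs no exact maximizer, no auxiliary training trajectory and no lower bound on the eigenvalues of the neural tangent kernel. It also lowers the leading power of $T$ in the required width from 16 and 21 to 13.

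## 1 Introduction

A learner that always acts on its maximum likelihood estimate may never collect the data that would correct it. Kumar and Becker (1982) addressed this problem by biasing the likelihood toward parameters with a large optimal reward. Finite-time guarantees for linear and generalized linear bandits were obtained by Hung et al. (2021). Hung and Hsieh (2022), cited below as [HH], carried the principle to neural networks through the neural tangent kernel (NTK). Their main theorem bounds the regret of the algorithm NeuralRBMLE-GA, and a second theorem treats the variant NeuralRBMLE-PC.

The proof of the main theorem of [HH] uses fifteen lemmas. Most of them answer one of three questions, and each question has a shorter answer.

- *Where does training end?* [HH] couple the training trajectory to a linearized trajectory, compare the latter with its limit, and carry both errors through the index. We show only that the last iterate scores almost as well as a reference point.
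- *Why does the index explore?* [HH] subtract the optimality conditions of two arms, compare both maximizers with the unbiased estimator, and complete a square. We treat one arm at a time, using two inequalities for its loss.
- *What does a surrogate likelihood estimate?* It estimates the natural parameter that matches the mean reward. This is an increasing function of the mean, so it ranks the arms correctly. We choose the reference point to fit it.

Our contributions are the following.

- We prove both regret bounds by one argument. It quotes three standard results: two on randomly initialized networks and the self-normalized martingale inequality. None concerns RBMLE or the outcome of training.
- The bounds hold for a smaller power of $T$ in the width, for singular kernel matrices, and with or without the extra factor $\zeta(t)$ that [HH] put in the index.
- We identify the right measure of reward complexity for non-Gaussian surrogates. A separate example shows that it cannot be replaced by the Gaussian one.

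**Notations.** We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_A^2=v^\top Av$. The symbols $\lesssim$ and $C$ stand for constants that depend only on the function $b$, the noise level $\nu$ and the constants in $\alpha(t)=\Theta(\sqrt t)$, all introduced below.

## 2 Problem Formulation

### 2.1 Contextual Bandits with General Rewards

There are $T$ rounds and $K\ge2$ arms. The contexts $x_{t,a}\in\mathbb R^d$ are fixed in advance and revealed round by round. In round $t$ the learner plays $a_t$ and receives $r_t=h(x_t)+\epsilon_t$, where $x_t=x_{t,a_t}$ and $h:\mathbb R^d\to[0,1]$ is unknown. Given the past and $a_t$, the noise $\epsilon_t$ is centered and $\nu$-sub-Gaussian. Throughout, a single subscript $t$ on an arm-dependent quantity abbreviates $(t,a_t)$. Put

$$\Delta_t=\max_a h(x_{t,a})-h(x_t),\qquad \mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta_t,$$

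where the expectation is conditional on the initialization of the network.

### 2.2 Neural Function Approximation for Rewards

The network has depth $L\ge2$, width $m$ and activation $\sigma=\max\{\cdot,0\}$:

$$f(x;\theta)=\sqrt m\,W_L\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad g(x;\theta)=\nabla_\theta f(x;\theta).$$

The initialization $\theta_0$ is that of Zhou et al. (2020). Each hidden layer is $\operatorname{diag}(W,W)$ with independent $\mathcal N(0,4/m)$ entries in $W$. The last layer is $(w^\top,-w^\top)$ with independent $\mathcal N(0,2/m)$ entries in $w$. ([HH] refer to this initialization but print variances half as large.)

## 3 RBMLE for Neural Contextual Bandits

Fix $b:\mathbb R\to\mathbb R$ with $0<L_b\le b''\le U_b$. The regularized surrogate log-likelihood is

$$\ell_t(\theta)=\sum_{s<t}\big(r_sf(x_s;\theta)-b(f(x_s;\theta))\big)-\frac{m\lambda}2\|\theta-\theta_0\|^2 .$$

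The Gaussian surrogate is $b(v)=v^2/2$. To *train* on an objective means to take $J$ gradient ascent steps of size $\eta$ from $\theta_0$. The algorithms of [HH] are as follows.

- **NeuralRBMLE-GA.** For each arm $a$, train on $\ell_t(\theta)+\alpha(t)f(x_{t,a};\theta)$ to obtain $\theta_{t,a}$. Play an arm maximizing
$$\ell_t(\theta_{t,a})+\alpha(t)\zeta(t)f(x_{t,a};\theta_{t,a}).$$
The choice suggested in [HH] is $\zeta(t)=1+\log t$.
- **NeuralRBMLE-PC.** Train on $\ell_t$ to obtain $\widehat\theta_t$, and let $Z_{t-1}=\lambda I+\frac1m\sum_{s<t}g(x_s;\widehat\theta_s)g(x_s;\widehat\theta_s)^\top$. Play an arm maximizing
$$f\Big(x_{t,a};\ \widehat\theta_t+\tfrac{\alpha(t)}mZ_{t-1}^{-1}g(x_{t,a};\widehat\theta_t)\Big).$$

## 4 Regret Analysis of NeuralRBMLE

Let $H$ be the NTK matrix of the $TK$ contexts, defined in Appendix A. Let $y\in\mathbb R^{TK}$ list the natural parameters $y_{t,a}=(b')^{-1}(h(x_{t,a}))$. For the Gaussian surrogate, $y$ is the vector $\mathbf h$ of mean rewards. Define

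$$\Gamma=\log\det(I+H/\lambda)=\widetilde d\log(1+TK/\lambda),\qquad Q=\lambda\,y^\top(H+\lambda I)^{-1}y.$$

The first formula is also the definition of the effective dimension $\widetilde d$.

**Assumption 1.** Every context is a unit vector whose two halves are equal, and $0<\lambda\le L$.

The assumption of [HH] has $H\succeq\lambda I$ in place of $\lambda\le L$. Theirs is stronger, because $H_{ii}=(L+1)/2$.

**Theorem 1.** *Let Assumption 1 hold, with $\alpha(t)=\Theta(\sqrt t)$ and $\zeta(t)\ge1$. There are constants $C_1,C_2,C_3>0$, depending only on $b$, $\nu$ and the constants in $\alpha$, with the following property. Suppose that $\delta\in(0,1)$, $\eta\le C_1(m\lambda+TmL)^{-1}$, $J\ge(\eta m\lambda)^{-1}$ and*

$$m\ge C_2\max\Big\{T^{13}\lambda^{-14}L^{31}(\log m)^3,\ \ T^6K^6L^6\lambda^{-1/2}\log^{3/2}(TKL^2/\delta)\Big\}.\tag{1}$$

*Then, with probability at least $1-\delta$ over $\theta_0$, NeuralRBMLE-GA satisfies*

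$$\mathcal R(T)\le C_3\sqrt T\,(\Gamma+Q).$$

*For each such $\theta_0$ and each $z>0$, we also have $\sum_t\Delta_t\le C_3\sqrt T(\Gamma+Q+z)$ with probability at least $1-2e^{-z}$.*

The proof is in Appendices A–C. Its core is one pair of inequalities. In rescaled coordinates, let $u$ be the parameter trained for an arm and $u^*$ the reference point. Let $D$ be the excess linearized loss of $u$ over $u^*$, and $E$ its excess prediction for that arm. With $V$ the design matrix and $\beta$ of order $\Gamma+Q+z$, we show

$$c\,\|u-u^*\|_V^2-\beta\ \le\ D\ \le\ \alpha E+\beta .$$

The left inequality is concentration and the right one is optimization. The normalized index differs from the reference prediction by essentially $E-D/(\alpha\zeta)$, and the display bounds this quantity on both sides.

**Theorem 2.** *Theorem 1 also holds for NeuralRBMLE-PC.*

The proof, in Appendix D, uses the same display with $\alpha=0$.

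**Corollary 1.** *In Theorems 1 and 2,*

$$\mathcal R(T)\le C'\sqrt T\,\widetilde d\log(1+TK/\lambda)\tag{2}$$

*in each of the following cases:*

1. *$H\succeq\lambda I$, with $C'\lesssim1$;*
2. *$H\succ0$ and $2y^\top H^{-1}y\le S^2$, with $C'\lesssim1+\lambda S^2$.*

*Proof.* In the first case $Q\le\|y\|^2\lesssim TK$ and $\Gamma\ge TK\log2$. In the second case $Q\le\lambda S^2$, and $\Gamma\ge\log 2$ by (3) below. ∎

Inequality (2) is the conclusion of both theorems of [HH]. We now compare the hypotheses.

**Remark 1 (The printed statements).** Under the printed assumption $H\succeq\lambda I$ we have $\Gamma\ge TK\log2>T$, so (2) holds with $C'=1$ for every policy. The printed theorems are therefore true for every parameter value they allow, including any that Theorem 1 excludes. Their real content is case 2, where the smallest eigenvalue of $H$ is unrelated to $\lambda$, as in Zhou et al. (2020). Our proofs of Theorems 1 and 2 make no use of this degeneracy.

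**Remark 2 (Parameters).**

- *Width.* The first term of the width in [HH] is $T^{16}\lambda^{-7}L^{24}(\log m)^3$, with $T^{21}$ for NeuralRBMLE-PC. Their second term equals ours. Their condition implies (1) when $T\ge(L/\lambda)^{7/3}$, and for smaller $T$ the regret is at most $(L/\lambda)^{7/3}$. It implies (1) for every $T$ if its constant may depend on $L$ and $\lambda$, as the constants in their proof do.
- *Training.* At $\eta=C_1(m\lambda+TmL)^{-1}$, our condition on $J$ follows from theirs, $J\ge CTL/\lambda$, with $C=2/C_1$. Smaller steps need proportionally more iterations. The convergence rate used in their Lemma 12 likewise presumes a step of the largest order.
- *The factor $\zeta$.* If $\zeta(t)\ge1$ only for $t\ge t_0$, our bound increases by $t_0$. The proof in [HH] applies to the rounds with $\zeta(t)\ge U_b/L_b$.

**Remark 3 (Non-Gaussian surrogates).** The constant in [HH] absorbs a bound $S^2\ge2\mathbf h^\top H^{-1}\mathbf h$, which is our case 2 when $b$ is Gaussian. For other $b$, their proof applies a least-squares confidence bound to an estimator whose target is $y$ rather than $\mathbf h$. Appendix E shows that case 2 is false in general with $\mathbf h$ in place of $y$.

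## 5 Related Work

The closest work is [HH], of which a conference version appeared at AAAI 2023. We know of no other proof of its theorems. Hung et al. (2021) showed that the linear Gaussian RBMLE index is a least-squares prediction plus a multiple of the squared confidence width. Our Lemma 5 is their summation argument, applied to an index known only through bounds.

Comparing a reward-biased objective with its value at the true parameter goes back to Kumar and Becker (1982). Finite-time forms of this comparison underlie Feel-Good Thompson sampling (Zhang, 2022) and Maximize to Explore (Liu et al., 2023). We apply it to the last training iterate of each arm, and allow the index to weight the bias differently from the training objective.

Reference-point analyses of wide networks appear in Cao and Gu (2019) and Ji and Telgarsky (2020). Lemma 3 uses the standard inequalities for gradient methods with errors; see Schmidt et al. (2011). Working with the natural parameter is customary in generalized linear and neural logistic bandits (Filippi et al., 2010; Bae and Lee, 2025). Remark 1 is related to the finding of Deb et al. (2024) that effective-dimension bounds for neural bandits can be $\Omega(T)$.

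## 6 Conclusion

Both NeuralRBMLE regret bounds follow from comparing the trained parameter with one reference point. Two limitations of the NTK approach remain: the required width is a large polynomial, and the bounds are informative only when $\Gamma+Q=o(\sqrt T)$.

# Appendix

## A Supporting Lemmas for the Regret Analysis

In this appendix, $i$ and $j$ range over the $TK$ pairs $(t,a)$.

**Definition 1** (Jacot et al., 2018; Cao and Gu, 2019). Let $\Sigma^1_{ij}=\widetilde H^1_{ij}=x_i^\top x_j$. With $X\sim\mathcal N(0,\Sigma^l)$, set

$$\Sigma^{l+1}_{ij}=2\,\mathbb E[\sigma(X_i)\sigma(X_j)],\qquad \widetilde H^{l+1}_{ij}=2\widetilde H^l_{ij}\,\mathbb E[\sigma'(X_i)\sigma'(X_j)]+\Sigma^{l+1}_{ij}.$$

The NTK matrix is $H=(\widetilde H^L+\Sigma^L)/2$.

The Schur product theorem gives $0\preceq\Sigma^L\preceq\widetilde H^L$, so $H\preceq\widetilde H^L\preceq2H$. Also $\Sigma^L_{ii}=1$ and $\widetilde H^L_{ii}=L$. Since $K\ge2$ and $\lambda\le L$,

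$$\Gamma\ge\log(1+\operatorname{tr}H/\lambda)\ge\log(1+T).\tag{3}$$

We use the coordinates $u=\sqrt m(\theta-\theta_0)$ and write

$$f_i(u)=f(x_i;\theta),\quad \phi_i=\nabla f_i(0),\quad V_t=\lambda I+\sum_{s<t}\phi_s\phi_s^\top,\quad w_{t,a}=\|\phi_{t,a}\|_{V_t^{-1}}.$$

Thus $\nabla f_i(u)=g(x_i;\theta)/\sqrt m$, and $f_i(0)=0$ by symmetry. Let $\Phi$ be the matrix with rows $\phi_i^\top$.

We quote three results. In them, $c_1,\dots,c_4$ are absolute constants.

**Fact 1** (Arora et al., 2019, Theorem 3.1). *Fix $i,j$ and $\varepsilon,\delta'\in(0,1)$. If $m\ge c_1L^6\varepsilon^{-4}\log(L/\delta')$, then $|\phi_i^\top\phi_j-\widetilde H^L_{ij}|\le L\varepsilon$ with probability at least $1-\delta'$.*

Their theorem concerns a network with independent weights, here of width $m/2$. At $x=(x',x')/\sqrt2$, the forward and backward vectors of $f/\sqrt m$ are $(p,p)/\sqrt2$ and $(q,-q)/\sqrt2$, where $p$ and $q$ are those of their network at $x'$. Layer gradients are outer products of these vectors, so the two networks have the same gradient inner products.

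**Fact 2** (Allen-Zhu et al., 2019, Theorem 5, as stated for this network by Zhou et al., 2020, Appendix B). *Suppose that*

$$c_2(mL)^{-3/2}\max\{\log^{-3/2}m,\ \log^{3/2}(TK/\delta')\}\le\tau\le c_3L^{-9/2}\log^{-3}m.$$

*With probability at least $1-\delta'$, for all $i$ and all $\|u\|\le\tau\sqrt m$,*

$$\|\nabla f_i(u)-\phi_i\|\le c_4\sqrt{\log m}\,\tau^{1/3}L^3\|\phi_i\|.$$

**Fact 3** (Abbasi-Yadkori et al., 2011, Theorem 1). *For predictable vectors $\phi_s$ and conditionally $\nu$-sub-Gaussian $\epsilon_s$, with probability at least $1-e^{-z}$, for all $t$,*

$$\Big\|\sum_{s<t}\epsilon_s\phi_s\Big\|_{V_t^{-1}}^2\le\nu^2\big(\log\det(V_t/\lambda)+2z\big).$$

Set

$$R=C_R\sqrt{TL}/\lambda,\qquad \rho=c_0/(T\sqrt L\,R^2).$$

The constants are chosen in this order: $C_R\ge1$ large, $c_0\le1/2$ small, and $C_2$ large. From $\lambda\le L$ we get

$$LR^2\ge\lambda R^2\ge1,\qquad \rho R\le\frac1{2T},\qquad \rho\le\frac{\sqrt\lambda}{2T}.\tag{4}$$

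**Lemma 1.** *Under (1), the following hold with probability at least $1-\delta$.*

1. *$\Phi\Phi^\top+\lambda I\succeq\frac12(H+\lambda I)$ and $\|\phi_i\|^2\le2L$. For every sequence of arms, $\log\det(V_{T+1}/\lambda)\le2\Gamma+1$.*
2. *For all $i$ and $\|u\|\le2R$, we have $\|\nabla f_i(u)-\phi_i\|\le\rho$ and $|f_i(u)-\phi_i^\top u|\le\rho\|u\|$.*

*Proof.* Let $M_1,M_2$ be the two terms in the maximum in (1). Then

$$m/C_2\ge M_1^{1/3}M_2^{2/3}\ge T^8K^4L^{10}\lambda^{-4}\log(TKL^2/\delta).$$

So Fact 1 applies with $\varepsilon=\lambda/(2T^2KL)$ and $\delta'=\delta/(2T^2K^2)$. A union bound gives $\|\Phi\Phi^\top-\widetilde H^L\|\le\lambda/(2T)$. This yields the first two claims, and also

$$I+\Phi\Phi^\top/\lambda\preceq\big(1+\tfrac1{2T}\big)(I+2H/\lambda).$$

Restrict this inequality to the $T$ played contexts and take determinants. The left side gives $\det(V_{T+1}/\lambda)$. A principal minor of a matrix $\succeq I$ is at most its determinant, so the right side gives at most $e^{1/2}\det(I+2H/\lambda)\le e^{1+2\Gamma}$.

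Next apply Fact 2 with $\tau=2R/\sqrt m$ and $\delta'=\delta/2$. The lower condition on $\tau$ holds because $\tau\ge(mL)^{-1/2}$ and $m\ge C_2M_2$. The upper one holds because $R^2L^9\le C_R^2\sqrt{M_1}$, so that $\tau^2L^9\le4C_R^2m^{-1/2}$. Up to an absolute constant,

$$\big(\|\nabla f_i(u)-\phi_i\|/\rho\big)^6\ \text{ is at most }\ c_0^{-6}\,T^6L^{24}R^{14}(\log m)^3/m=c_0^{-6}C_R^{14}M_1/m.$$

The gradient bound follows for large $C_2$. Integrate it along the segment from $0$ to $u$, on which $f_i$ is continuous and piecewise polynomial, to obtain the last claim. ∎

From now on, fix such a $\theta_0$. We may assume $z\le T$, since $\sum_t\Delta_t\le T$.

Sub-Gaussianity gives the conditional bound $\mathbb E\,e^{\epsilon_s^2/(4\nu^2)}\le\sqrt2$. By Markov's inequality, $\sum_{s\le T}\epsilon_s^2\le8\nu^2T$ except with probability $e^{-T}\le e^{-z}$. We work on the event that this bound and the conclusion of Fact 3 both hold. It has probability at least $1-2e^{-z}$, and on it

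$$\sum_{s\le T}(r_s-b'(0))^2\lesssim T.\tag{5}$$

The rest of the argument is deterministic.

## B Supporting Lemmas for the Proof of Theorem 1

Write $F_t^\dagger(u)=-\ell_t(\theta)$ for the network loss. Training becomes gradient descent from $u=0$ with step $\gamma=m\eta$. The linearized loss is

$$F_t(u)=\sum_{s<t}\big(b(\phi_s^\top u)-r_s\phi_s^\top u\big)+\frac\lambda2\|u\|^2 .$$

Put $\mu=\min\{1,L_b\}$ and $C_1=1/(2\max\{1,U_b\})$. Then $\nabla^2F_t\succeq\mu V_t$ and $\lambda I\preceq\nabla^2F_t\preceq\gamma^{-1}I$.

The reference point $u^*$ is the ridge fit to $y$, that is, the minimizer of $\|y-\Phi u\|^2+\lambda\|u\|^2$. Let $\xi=y-\Phi u^*$. The formula for the ridge minimum and Lemma 1 give

$$\|\xi\|^2+\lambda\|u^*\|^2=\lambda\,y^\top(\Phi\Phi^\top+\lambda I)^{-1}y\le2Q.\tag{6}$$

Let $\beta=C(\Gamma+Q+z)$, with $C$ large enough that $\beta\ge Q+1$ and the next lemma holds. That lemma says that no parameter fits the data much better than $u^*$.

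**Lemma 2.** *For all $t\in[T]$ and all $u$,*

$$F_t(u)-F_t(u^*)\ge\tfrac\mu4\|u-u^*\|_{V_t}^2-\beta.$$

*Proof.* Since $r_s=b'(y_s)+\epsilon_s$,

$$\nabla F_t(u^*)=\sum_{s<t}\big(b'(y_s-\xi_s)-b'(y_s)\big)\phi_s+\lambda u^*-\sum_{s<t}\epsilon_s\phi_s .$$

For any coefficient vector $c$ we have $\|\sum_{s<t}c_s\phi_s\|_{V_t^{-1}}\le\|c\|$. Hence the first two terms have $V_t^{-1}$-norms at most $U_b\|\xi\|$ and $\sqrt\lambda\|u^*\|$. By (6), Fact 3 and Lemma 1, $\|\nabla F_t(u^*)\|^2_{V_t^{-1}}\lesssim\Gamma+Q+z$. Finally, with $v=u-u^*$,

$$F_t(u)-F_t(u^*)\ge\nabla F_t(u^*)^\top v+\tfrac\mu2\|v\|_{V_t}^2\ge\tfrac\mu4\|v\|_{V_t}^2-\tfrac1\mu\|\nabla F_t(u^*)\|^2_{V_t^{-1}}.\qquad∎$$

For the opposite inequality, we regard training as descent on a convex function with small gradient errors.

**Lemma 3.** *Let $\lambda I\preceq\nabla^2G\preceq\gamma^{-1}I$ and $\lambda R^2\ge1$. Suppose that $G(u)\le G(0)+1$ implies $\|u\|\le R$. Let $u_0=0$ and $u_{j+1}=u_j-\gamma(\nabla G(u_j)+e_j)$, where $\|e_j\|\le1/(2R)$ whenever $\|u_j\|\le R$. Then $\|u_J\|\le R$ and, for every $v$,*

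$$G(u_J)\le G(v)+\frac{\|v\|^2}{2\gamma J}+1.$$

*Proof.* Smoothness gives

$$G(u_{j+1})\le G(u_j)-\tfrac\gamma2\|\nabla G(u_j)\|^2+\tfrac\gamma2\|e_j\|^2.$$

Strong convexity gives $\|\nabla G(u_j)\|^2\ge2\lambda(G(u_j)-G(v))$. If $\|u_j\|\le R$, then $\|e_j\|^2\le2\lambda$, and so

$$G(u_{j+1})-G(v)-1\le(1-\gamma\lambda)\big(G(u_j)-G(v)-1\big).\tag{7}$$

Taking $v=0$ shows by induction that $G(u_j)\le G(0)+1$ and $\|u_j\|\le R$ for all $j$. This settles the case $\|v\|>R$, because then $G(v)>G(0)+1$.

Let $\|v\|\le R$. By smoothness and convexity,

$$\begin{aligned}G(u_{j+1})-G(v)&\le\nabla G(u_j)^\top(u_{j+1}-v)+\tfrac1{2\gamma}\|u_{j+1}-u_j\|^2\\&=\tfrac1{2\gamma}\big(\|u_j-v\|^2-\|u_{j+1}-v\|^2\big)-e_j^\top(u_{j+1}-v).\end{aligned}$$

The last term is at most $1$ in absolute value. Averaging over $j<J$ shows that one of $u_1,\dots,u_J$ satisfies the claimed bound. By (7), every later iterate satisfies it too. ∎

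**Lemma 4.** *Let $0\le\alpha\le\alpha(t)$, and let $u$ be the result of $J$ descent steps on $F_t^\dagger-\alpha f_{t,a}$. Then $\|u\|\le R$, $|F_t^\dagger(u)-F_t(u)|\le1$, and*

$$F_t(u)-F_t(u^*)\le\alpha\,\phi_{t,a}^\top(u-u^*)+\beta .$$

*Proof.* We check the hypotheses of Lemma 3 for $G(v)=F_t(v)-\alpha\phi_{t,a}^\top v$. By $b''\ge L_b$ and Young's inequality,

$$G(v)-G(0)\ge-\frac1{2L_b}\sum_{s<t}(r_s-b'(0))^2+\frac\lambda4\|v\|^2-\frac{2\alpha^2L}\lambda .$$

By (5), $G(v)\le G(0)+1$ therefore forces $\|v\|^2\lesssim TL/\lambda^2$. This gives $\|v\|\le R$ for large $C_R$.

The gradient error at $v$ is

$$\sum_{s<t}\big(b'(f_s(v))-b'(\phi_s^\top v)\big)\nabla f_s(v)+\sum_{s<t}\big(b'(\phi_s^\top v)-r_s\big)\big(\nabla f_s(v)-\phi_s\big)-\alpha\big(\nabla f_{t,a}(v)-\phi_{t,a}\big).$$

For $\|v\|\le R$, Lemma 1, (4) and (5) bound its norm by a constant times

$$T\rho R\sqrt L+(T+T\sqrt LR)\rho+\sqrt T\rho\ \lesssim\ T\sqrt LR\rho=c_0/R.$$

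For small $c_0$, the norm is thus at most $1/(2R)$.

Apply Lemma 3 with $v=u^*$. Since $\gamma J\lambda\ge1$, (6) gives $\|u^*\|^2/(2\gamma J)\le Q$. This proves the first and third claims. For the second, $F_t^\dagger-F_t$ vanishes at $0$, and its gradient is the error above with $\alpha=0$. Integrate along the segment from $0$ to $u$. ∎

## C Regret Bound of NeuralRBMLE-GA

Both algorithms will be shown to satisfy the hypothesis of the following lemma.

**Lemma 5.** *Suppose that in each round $a_t$ maximizes an index $\mathcal I_{t,a}$ such that, for all $a$,*

$$-\frac{C\beta}{\alpha(t)}\ \le\ \mathcal I_{t,a}-\phi_{t,a}^\top u^*\ \le\ C\alpha(t)\,w_{t,a}^2+\frac{C\beta}{\alpha(t)}.\tag{8}$$

*Then $\sum_t\Delta_t\lesssim\sqrt T\beta$.*

*Proof.* Let $a^*$ be a best arm in round $t$. Since $b'$ is increasing and $U_b$-Lipschitz, $\Delta_t\le U_b(y_{t,a^*}-y_t)$. Use $y=\Phi u^*+\xi$, the lower bound in (8) for $a^*$, and the upper bound for $a_t$. As $\Delta_t\le1$, we obtain

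$$\Delta_t\lesssim\sqrt T\min\{1,w_t^2\}+\beta/\sqrt t+|\xi_{t,a^*}|+|\xi_t|.$$

We have $\det V_{t+1}=(1+w_t^2)\det V_t$ and $\min\{1,w^2\}\le2\log(1+w^2)$. Hence $\sum_t\min\{1,w_t^2\}\le4\Gamma+2$ by Lemma 1. The terms $\beta/\sqrt t$ sum to at most $2\beta\sqrt T$. The residuals sum to at most $2\sqrt T\|\xi\|\le2\sqrt{2TQ}\lesssim\sqrt T\beta$. ∎

### C.1 Proof of Theorem 1

Fix $t$ and $a$, and drop them from $\alpha,\zeta,\phi,w$. Let $u$ be the trained parameter of this arm. Up to a positive factor and a shift common to all arms, the algorithm maximizes

$$\mathcal I_{t,a}=f_{t,a}(u)-\frac{F_t^\dagger(u)-F_t(u^*)}{\alpha\zeta}.$$

Put $D=F_t(u)-F_t(u^*)$ and $E=\phi^\top(u-u^*)$. By Lemmas 1 and 4, $\mathcal I_{t,a}-\phi^\top u^*$ differs from $E-D/(\alpha\zeta)$ by at most $1/T+1/\alpha\lesssim\beta/\alpha$. Lemmas 2 and 4 give

$$\tfrac\mu4\|u-u^*\|_{V_t}^2-\beta\ \le\ D\ \le\ \alpha E+\beta.\tag{9}$$

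*Lower bound.* Since $E\ge(D-\beta)/\alpha$, $D\ge-\beta$ and $\zeta\ge1$,

$$E-\frac D{\alpha\zeta}\ge\Big(1-\frac1\zeta\Big)\frac D\alpha-\frac\beta\alpha\ge-\frac{2\beta}\alpha .$$

*Upper bound.* By Cauchy–Schwarz, Young's inequality and (9),

$$2\alpha E\le2\alpha w\|u-u^*\|_{V_t}\le\tfrac\mu4\|u-u^*\|_{V_t}^2+\tfrac4\mu\alpha^2w^2\le\alpha E+2\beta+\tfrac4\mu\alpha^2w^2 .$$

Together with $D\ge-\beta$, this gives $E-D/(\alpha\zeta)\le4\alpha w^2/\mu+3\beta/\alpha$.

Thus (8) holds, and Lemma 5 proves the high-probability bound. For $\mathcal R(T)$, take $z=\Gamma$. By (3), the exceptional event contributes at most $2Te^{-\Gamma}\le2$. ∎

## D Regret Bound of NeuralRBMLE-PC

*Proof of Theorem 2.* It suffices to verify (8). Fix $t$ and $a$, and use the same abbreviations. Let $\widehat u$ correspond to $\widehat\theta_t$. Lemma 2 and Lemma 4 with zero bias give $\|\widehat u\|\le R$ and $\|\widehat u-u^*\|_{V_t}^2\le8\beta/\mu$. Hence, with $\alpha=\alpha(t)$,

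$$|\phi^\top(\widehat u-u^*)|\le\frac{\alpha w^2}4+\frac{8\beta}{\mu\alpha}.\tag{10}$$

Put $\widehat\phi=\nabla f_{t,a}(\widehat u)$, $Z=Z_{t-1}$ and $\widehat w=\|\widehat\phi\|_{Z^{-1}}$. The index is $\mathcal I_{t,a}=f_{t,a}(\widehat u+\alpha Z^{-1}\widehat\phi)$. The correction $\alpha Z^{-1}\widehat\phi$ has norm at most $2\alpha\sqrt L/\lambda$, which is at most $R$ for large $C_R$. Lemma 1 and $\|\widehat\phi-\phi\|\le\rho$ therefore give

$$|\mathcal I_{t,a}-\phi^\top\widehat u-\alpha\widehat w^2|\le3\rho R\le2/T.\tag{11}$$

Corresponding vectors in the sums defining $Z$ and $V_t$ differ by at most $\rho$, and $2T\rho^2\le\lambda$ by (4). The inequality $(p+q)^2\le2p^2+2q^2$ then gives $Z\preceq2V_t$ and $V_t\preceq2Z$. Applying it once more,

$$\widehat w^2\le4w^2+1/T,\qquad w^2\le4\widehat w^2+1/T.\tag{12}$$

Since $(1+\alpha)/T\lesssim\beta/\alpha$, inequalities (10)–(12) imply (8). ∎

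## E Necessity of the Natural Parameter

This example justifies Remark 3 and is not used in the proofs above. Let $L=K=2$ and $\lambda=1$, with no noise. Suppose that $b'$ is strictly convex near a point $y_0$ with $0<b'(y_0)<1$.

Choose contexts $p_1,p_2,p_3$ with sum zero, and a context $p_0$ parallel to none of them. For a function $v$ on the seven points $p_0,\pm p_1,\pm p_2,\pm p_3$, put

$$\Lambda v=\sum_{k=1}^3\big(v(p_k)-v(-p_k)\big).$$

The odd part of a two-layer ReLU network is linear. Hence $\Lambda f=0$, and almost surely $\Lambda\phi=0$.

Conversely, a null vector $c$ of the $7\times7$ kernel matrix satisfies $\sum_xc_x\sigma(\omega^\top x)=0$ for all $\omega$. The kinks must cancel, so $c_{p_0}=0$ and $c_{-p_k}=-c_{p_k}$. The remaining linear function must vanish, so the three $c_{p_k}$ are equal. Thus every $v$ with $\Lambda v=0$ lies in the range of the kernel matrix and has finite kernel norm.

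For a small $s>0$ and $k=1,2,3$, set $y(p_k)=y_0$ and $y(-p_k)=y_0+(k-2)s$. Let $h_1=b'\circ y$. Then $\Lambda y=0$, while $\Lambda h_1=-6\kappa$ for some $\kappa>0$. Define $h_2(\pm p_k)=h_1(\pm p_k)\pm\kappa$, so that $\Lambda h_2=0$. Finally, set $h_1(p_0)=h_2(p_0)=b'(y_0)+\kappa/2$, which determines $y(p_0)$.

Let $14$ divide $T$. In the first $T/2$ rounds both arms have the same context, which cycles through the seven points. In the remaining rounds the contexts are $p_0$ and $p_1$.

Under $h_1$ we have $Q=O(1)$ and $\Gamma=O(\log T)$. Each point occurs at least $T/14$ times, so in the second half $w_{t,a}^2$ and $\xi_{t,a}^2$ are $O(1/T)$. By (8), each index equals $y+O(\log T/\sqrt T)$. For large $T$, NeuralRBMLE-GA therefore plays $p_0$ throughout the second half.

Under $h_2$, the second-half loss $F_t$ is the same function as under $h_1$ as long as only $p_0$ has been played there, because $\Lambda\phi=0$. So (9), and hence (8), hold with the same $u^*$. By induction the algorithm again plays only $p_0$, and now it loses $\kappa/2$ per round. Its regret is $\kappa T/4$, although $h_2$ has bounded kernel norm and $\Gamma=O(\log T)$.

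The repeated contexts make $H$ singular, but this is inessential. Extend $h_2$ to nearby points by its kernel interpolant. For fixed $T$ and $m$, the quantities $\Gamma$, $\phi_{t,a}$, $V_t$ and $\nabla F_t(u^*)$ are almost surely continuous at these contexts. The conclusion therefore survives, with probability at least $1-3\delta$, a sufficiently small perturbation that makes the contexts pairwise non-parallel, and hence makes $H$ positive definite (Zhou et al., 2020, Section 4).
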